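# KKT-invexity and the topology of the index set in infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether KKT-invexity of an infinite program depends on the topology of its index set. We study the problem of minimizing the largest value of a $C^2$ function along a continuous map from a compact Hausdorff space $A$ into a set given by regular equality constraints. Let $\iota$ be the least Morse index of a nonoptimal KKT point of the underlying finite program. First order KKT-invexity does not depend on $A$. Second order KKT-invexity requires $\iota\ge\sigma(A)$, where $\sigma$ is an explicit topological invariant. This inequality is also sufficient if the nonoptimal KKT points are isolated or if $A$ is an F-space. For every infinite metrizable $A$, second order KKT-invexity collapses to the first order notion. In contrast, when the nonoptimal KKT points are nondegenerate, all local minimizers are global exactly when $\iota\ge\dim A+1$. Sufficiency here follows from a multiplier rule in which the dimension of $A$ restricts the support of the multiplier.

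**Keywords** Infinite programming · KKT-invexity · Second order conditions · Morse index · Covering dimension · F-space

## 1 Introduction

Infinite programming deals with problems of the form

$$
\begin{aligned}
&\text{minimize } f(x)\\
&\text{subject to } g_\alpha(x)\le 0,\ \alpha\in A,\qquad h_\beta(x)=0,\ \beta\in B,
\end{aligned}\tag{IP}
$$

where $x$ ranges over a real Banach space $X$, and $A$ and $B$ are compact Hausdorff spaces.

Hanson [7] introduced invex functions. Martin [13] found the weaker property, KKT-invexity, that characterizes the finite programs whose Karush–Kuhn–Tucker (KKT) points are all global minimizers. Ivanov [9] did the same for second order KKT points. Building on de Oliveira and Rojas-Medar [16], both characterizations were extended to (IP) by de Oliveira, dos Santos, Osuna-Gómez and Rojas-Medar [15]. There the multipliers are Radon measures, and at second order they may depend on the critical direction. Apart from compactness, no property of $A$ appears in those statements. Our question is whether the topology of $A$ nevertheless decides which problems are KKT-invex.

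To isolate its effect, we impose the same finite program at every index. Given

$$\text{minimize } \varphi(u)\quad\text{subject to } c(u)=0,\quad u\in\mathbb R^n,\tag{P}$$

consider the following instance of (IP) on $X=\mathbb R\times C(A,\mathbb R^n)$:

$$\text{minimize } \tau\quad\text{subject to } \varphi(x(\alpha))-\tau\le0,\quad c(x(\alpha))=0,\quad \alpha\in A.\tag{$\mathrm P_A$}$$

This is the simplest worst-case problem in which the decision is a continuous function of an uncertain parameter; see Ben-Tal et al. [1] for adjustable decisions in general. It has the same optimal value as (P). Different indices interact only through $\tau$ and through the continuity of $x$.

Assume that the data are $C^2$, that the constraints of (P) are regular, and that its minimum is attained. Let $\iota$ be the least Morse index of a nonoptimal KKT point of (P), with $\iota=\infty$ if there is none. Let $\sigma(A)$ be the least $k$ such that, for every continuous $v:A\to\mathbb R^k$, the inequality $\langle v,d\rangle\ge0$ has a continuous solution $d$ without zeros. We prove the following.

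- $(\mathrm P_A)$ is KKT-invex if, and only if, $\iota=\infty$ (Theorem 2).
- If the nonoptimal KKT points of (P) are nondegenerate, all local minimizers of $(\mathrm P_A)$ are global if, and only if, $\iota\ge\dim A+1$ (Theorem 3).
- If $(\mathrm P_A)$ is second order KKT-invex, then $\iota\ge\sigma(A)$. The converse holds if those points are isolated or if $A$ is an F-space (Theorem 4).

The two thresholds agree on F-spaces, but $\sigma(A)=\infty$ for every infinite metrizable $A$. So on $A=[0,1]$ the second order notion admits no more problems $(\mathrm P_A)$ than the first order one, although $\iota\ge2$ already excludes nonoptimal local minimizers. Moreover, second order KKT-invexity passes from every (P) to $(\mathrm P_A)$ exactly when $A$ is a totally disconnected F-space.

Kawasaki [11] showed that infinitely many constraints contribute an envelope term to the second order conditions; see also Cominetti [3]. That term is absent from [15], but its absence is not the cause of the collapse. Theorem 5 gives nonoptimal points from which no feasible arc with a tangent descends at a quadratic rate. When $\iota>\dim A$, these points are excluded by a different necessary condition, Theorem 1.

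The closest earlier results we know come from critical point theory. Lazer and Solimini [12] and Fang and Ghoussoub [5] bound the Morse index at a min-max level by the dimension of the competing families; see also Michelat [14]. The deformation idea behind Lemma 2 is theirs, and the sufficiency half of Theorem 3 is a local variant of their bound. Theorem 1 turns this idea into a multiplier rule with several index-dependent constraints and an additional Banach space variable. F-spaces of bounded dimension are known from the study of extreme points in $C(A,\mathbb R^k)$; see Robertson [17] and Jiménez-Vargas et al. [10]. Proposition 1(ii) belongs to that literature. We know of no earlier result relating invexity to the topology of the index set.

Section 2 fixes the hypotheses and studies $\sigma(A)$. Section 3 contains the multiplier rule. In Sect. 4 we treat first order KKT-invexity, local minimizers and second order KKT-invexity, in that order.

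## 2 Preliminaries

We first recall the notions of [15]. At a feasible point $x$ of (IP), the critical cone is

$$D(x)=\{d: f'(x)d\le0,\ \ g_\alpha'(x)d\le0\ (\alpha\in A),\ \ h_\beta'(x)d=0\ (\beta\in B)\}.$$

The point $x$ is a *KKT solution* if there are $\lambda>0$, a positive Radon measure $\mu$ and a signed Radon measure $\nu$ with

$$\lambda f'(x)+\int_A g'_\alpha(x)\,d\mu+\int_B h'_\beta(x)\,d\nu=0,\qquad \int_A g_\alpha(x)\,d\mu=0.\tag{1}$$

It is a *second order KKT solution* if, for each $d\in D(x)$, they can be chosen so that also

$$\lambda f''(x)(d,d)+\int_A g''_\alpha(x)(d,d)\,d\mu+\int_B h''_\beta(x)(d,d)\,d\nu\ge0,\qquad f'(x)d=\int_Ag'_\alpha(x)d\;d\mu=0.\tag{2}$$

The problem is *second order KKT-invex* if for all feasible $x,y$ there are $\eta\in X$, $d\in D(x)$ and $\omega\ge0$ such that

$$
\begin{aligned}
f'(x)\eta+\omega f''(x)(d,d)&\le f(y)-f(x),\\
g'_\alpha(x)\eta+\omega g''_\alpha(x)(d,d)&\le0\quad\text{whenever } g_\alpha(x)=0,\\
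h'_\beta(x)\eta+\omega h''_\beta(x)(d,d)&=0\quad\text{for } \beta\in B.
\end{aligned}\tag{3}
$$

It is *KKT-invex* if one can always take $\omega=0$.

**Definition 1** A feasible point $x$ is *quadratically stationary* if, for each $\varepsilon>0$, we have $f(y)\ge f(x)-\varepsilon\|y-x\|^2$ for all feasible $y$ near $x$.

Every local minimizer is quadratically stationary.

From now on $A$ is a nonempty compact Hausdorff space, $\dim A$ is its covering dimension, and $C(A,\mathbb R^n)$ has the supremum norm. We use these hypotheses:

- (H1) $c:\mathbb R^n\to\mathbb R^p$ is $C^2$, $M=c^{-1}(0)$ is nonempty, and $c'(u)$ is onto for $u\in M$. The case $p=0$ is allowed.
- (H2) $\varphi:\mathbb R^n\to\mathbb R$ is $C^2$ and attains its minimum $\varphi^*$ over $M$.

For $u\in M$ let $\Pi_u$ be the orthogonal projection onto $T_u=\ker c'(u)$. For a $C^2$ function $\ell$, define $\hat\nu(u)\in\mathbb R^p$ and the gradient and Hessian along $M$ by

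$$\operatorname{grad}\ell(u)=\Pi_u\nabla\ell(u)=\nabla\ell(u)+c'(u)^T\hat\nu(u),\qquad \operatorname{Hess}\ell(u)=\Pi_u\Big(\ell''(u)+\sum_i\hat\nu_i(u)c_i''(u)\Big)\Pi_u .$$

Put $G=\operatorname{grad}\varphi$, which is $C^1$, and $H=\operatorname{Hess}\varphi$, which is continuous. The set of nonoptimal KKT points of (P) is

$$\Sigma=\{u\in M: G(u)=0,\ \varphi(u)>\varphi^*\}.$$

The *Morse index* of $u$ is the number of negative eigenvalues of $H(u)$, and $\iota$ is its least value on $\Sigma$. The point $u$ is *nondegenerate* if $H(u)$ is nonsingular on $T_u$. Inequalities such as $\iota\ge\dim A+1$ are read in $\{0,1,\dots,\infty\}$.

**Lemma 1** *For $k\ge1$ the following are equivalent:*

*(a) $\dim A<k$;*

*(b) every continuous map from a closed subset of $A$ to the sphere $\mathbb S^{k-1}$ extends continuously to $A$;*

*(c) the maps without zeros are dense in $C(A,\mathbb R^k)$.*

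*Proof* The equivalence of (a) and (b) is Alexandroff's theorem [4, Sect. 3.2].

Assume (b). Extend $v/|v|$ from $\{|v|\ge\delta\}$ to $s:A\to\mathbb S^{k-1}$. Then $\max\{|v|,\delta\}s$ has no zeros and is within $2\delta$ of $v$.

Assume (c). Extend the given map to $v\in C(A,\mathbb R^k)$, and take $w$ without zeros such that $\|w-v\|<1/2$. Let $\chi:A\to[0,1]$ be continuous, equal to $1$ on the closed set and to $0$ where $|v|\le1/2$. Then $\chi v+(1-\chi)w$ has no zeros, and we normalize it. □

Thus, if $0\le k\le\dim A$, some $v\in C(A,\mathbb R^k)$ has a *stable zero*: every map sufficiently near $v$ vanishes somewhere. Positive multiples of $v$ have the same property.

**Definition 2** For $k\ge1$, the space $A$ has property $(S_k)$ if for every $v\in C(A,\mathbb R^k)$ there is $d\in C(A,\mathbb R^k)$ without zeros such that $\langle v,d\rangle\ge0$ on $A$. We let $\sigma(A)$ be the least such $k$, and $\sigma(A)=\infty$ if there is none.

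Adding a zero coordinate to $d$ shows that $(S_k)$ implies $(S_{k+1})$.

A *cozero set* is a set $\{b\ne0\}$ with $b\in C(A)$. The compact space $A$ is an *F-space* if disjoint cozero sets have disjoint closures. Equivalently, every bounded continuous function on a cozero set extends continuously to $A$ [6, Theorem 14.25]. Finite spaces and the Stone–Čech compactification $\beta\mathbb N$ are examples.

**Proposition 1**

*(i) $\sigma(A)\ge\dim A+1$.*

*(ii) If $A$ is an F-space and $\dim A<k$, every $v\in C(A,\mathbb R^k)$ can be written $v=|v|s$ with $s\in C(A,\mathbb S^{k-1})$. Hence $\sigma(A)=\dim A+1$ for F-spaces.*

*(iii) If the closures of $r$ pairwise disjoint cozero sets have a common point, then $\sigma(A)\ge r$.*

*(iv) If $A$ contains a convergent sequence of distinct points, then $\sigma(A)=\infty$.*

*Proof* (i) If $d$ is as in $(S_k)$, then $\langle v+\varepsilon d,d\rangle>0$ for $\varepsilon>0$. So $v+\varepsilon d$ has no zeros, and Lemma 1 applies.

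(ii) The map $v/|v|$ extends from $\{v\neq0\}$ to the closure of this set. By Lemma 1 it extends further to $A$.

(iii) Let $r\ge2$, and write the sets as $\{b_i>0\}$ with $b_i\ge0$. Take $a_1,\dots,a_r$ spanning $\mathbb R^{r-1}$ with zero sum, and put $v=\sum b_ia_i$. If $\langle v,d\rangle\ge0$, then $\langle a_i,d\rangle\ge0$ for all $i$ at the common point. Thus $d$ vanishes there, and $(S_{r-1})$ fails.

(iv) Let $\alpha_j\to\alpha_\infty$, with all these points distinct. Choose continuous $b_j:A\to[0,1]$ with pairwise disjoint supports and $b_j(\alpha_j)=1$. For any $r$, apply (iii) to the cozero sets of the functions $\sum_{j\equiv i\ (\mathrm{mod}\ r)}2^{-j}b_j$, $i=1,\dots,r$. □

In particular, $\sigma(A)=1$ if, and only if, $A$ is a totally disconnected F-space. The largest $r$ in (iii) at a given point is the rank studied by Henriksen et al. [8].

*Example 1* Every finite value of $\sigma$ occurs in dimension zero. Glue $r$ copies of $\beta\mathbb N$ at a point $\alpha_*\in\beta\mathbb N\setminus\mathbb N$, and call the result $A_r$. By (iii), applied to the copies of $\mathbb N$, we have $\sigma(A_r)\ge r$.

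Given $v\in C(A_r,\mathbb R^r)$, write $v=|v|s_i$ on the $i$th copy. There is a unit vector $a\in\mathbb R^r$ satisfying the $r$ inequalities $\langle s_i(\alpha_*),a\rangle\ge0$. On the $i$th copy, put $d=a+\max\{0,-\langle s_i,a\rangle\}s_i$ on a clopen neighborhood of $\alpha_*$ where this vector is nonzero, and put $d=s_i$ elsewhere. This proves $(S_r)$, so $\sigma(A_r)=r$.

## 3 Necessary conditions

In this section we consider a more general problem than $(\mathrm P_A)$. The variables are $z$, in a real Banach space $Y$, and $x\in C(A,\mathbb R^n)$:

$$\text{minimize } f(z)\quad\text{subject to } g_j(\alpha,z,x(\alpha))\le0\ \ (j=1,\dots,q),\quad c(x(\alpha))=0,\quad\alpha\in A.\tag{RP}$$

- (H3) $f$ is Fréchet differentiable. The functions $g_j$ and their derivatives $\partial_zg_j$, $\partial_ug_j$, $\partial^2_{uu}g_j$ exist and are jointly continuous on $A\times Y\times\mathbb R^n$.

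Fix a feasible point $(\bar z,\bar x)$. Write $\bar g_j(\alpha,u)=g_j(\alpha,\bar z,u)$ and

$$J(\alpha)=\{j:\bar g_j(\alpha,\bar x(\alpha))=0\},\quad v_j(\alpha)=\operatorname{grad}\bar g_j(\alpha,\cdot)(\bar x(\alpha)),\quad \gamma_j(\alpha)=\partial_zg_j(\alpha,\bar z,\bar x(\alpha)).$$

Call $\alpha$ *binding* if $0\in\operatorname{conv}\{v_j(\alpha):j\in J(\alpha)\}$. We impose the following condition, which is automatic when $q=1$.

- (R) At each binding $\alpha$, the vectors $v_j(\alpha)$, $j\in J(\alpha)$, are affinely independent.

A binding index then has unique convex weights $\theta_j(\alpha)$, supported on $J(\alpha)$, with $\sum\theta_j(\alpha)v_j(\alpha)=0$. The graph of $\theta$ is compact. So the binding indices form a compact set on which $\theta$ is continuous.

For binding $\alpha$, let $\operatorname{ind}(\alpha)$ be the number of negative squares of $\operatorname{Hess}\big(\sum_j\theta_j(\alpha)\bar g_j(\alpha,\cdot)\big)(\bar x(\alpha))$ on

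$$T(\alpha)=\{e\in T_{\bar x(\alpha)}:\langle v_j(\alpha),e\rangle=0,\ j\in J(\alpha)\}.$$

The function $\operatorname{ind}$ is lower semicontinuous. To see this, fix a binding $\alpha_0$. For $\alpha$ near $\alpha_0$, consider the subspace of $T_{\bar x(\alpha)}$ on which the forms $\langle v_j(\alpha),\cdot\rangle$, $j\in J(\alpha_0)$, agree. By (R) it varies continuously, and at $\alpha_0$ it equals $T(\alpha_0)$. It lies in $T(\alpha)$ when $\alpha$ is binding, because $J(\alpha)\subset J(\alpha_0)$.

Consequently the set

$$K=\{\alpha\text{ binding}:\operatorname{ind}(\alpha)\le\dim A\}$$

is compact.

**Lemma 2** *Assume (H1), (H3), (R) and $m=\dim A<\infty$. Let $K'$ be a compact set of binding indices disjoint from $K$. There are an open set $U\supset K'$, a number $\kappa>0$ and, for small $t>0$, maps $x_t\in C(A,M)$ such that $\|x_t-\bar x\|=O(t)$ and*

$$\bar g_j(\alpha,x_t(\alpha))\le\max\big\{-\kappa,\ \bar g_j(\alpha,\bar x(\alpha))-\kappa t^2\mathbf 1_U(\alpha)\big\}+O(t^3)\tag{4}$$

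*uniformly in $\alpha$ and $j$.*

*Proof* Fix $\alpha_0\in K'$. Put $u_0=\bar x(\alpha_0)$, $J=J(\alpha_0)$ and $\ell_\alpha=\sum_j\theta_j(\alpha_0)\bar g_j(\alpha,\cdot)$. Take a subspace $N\subset T(\alpha_0)$ of dimension $m+1$ on which $\operatorname{Hess}\ell_{\alpha_0}(u_0)$ is negative definite. With $j_0\in J$, and with $P$ the orthogonal projection onto $T(\alpha_0)$, define

$$\Phi_\alpha(u)=\Big(c(u),\ \big(\bar g_j(\alpha,u)-\bar g_{j_0}(\alpha,u)\big)_{j\in J\setminus\{j_0\}},\ P(u-u_0)\Big).$$

Then $\Phi_{\alpha_0}(u_0)=0$, and $\Phi'_{\alpha_0}(u_0)$ is invertible by (R). The inverse function theorem with a parameter gives local inverses $\Psi_\alpha$ on a fixed open ball $V$ about $0$, for $\alpha$ in a neighborhood $O$ of $\alpha_0$. These inverses and their first two derivatives are jointly continuous.

Let $L_\alpha=\ell_\alpha\circ\Psi_\alpha$, and regard $N$ as a subspace of the last factor. For $e\in N$, the curve $s\mapsto\Psi_{\alpha_0}(se)$ lies in $M$ and has velocity $e$ at $s=0$. Since $\operatorname{grad}\ell_{\alpha_0}(u_0)=0$, we get $L''_{\alpha_0}(0)(e,e)=\langle\operatorname{Hess}\ell_{\alpha_0}(u_0)e,e\rangle$. After shrinking $O$ and $V$, there is therefore $\kappa>0$ such that, for $\alpha\in O$ and $y\in V$,

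$$L''_\alpha(y)(e,e)\le-2\kappa|e|^2\quad(e\in N),\qquad \bar g_j(\alpha,\Psi_\alpha(y))\le-\kappa\quad(j\notin J).$$

Choose a continuous $\chi:A\to[0,1]$, equal to $1$ near $\alpha_0$, with small support in $O$. For every $x\in C(A,M)$ close to $\bar x$, the points $y(\alpha)=\Phi_\alpha(x(\alpha))$, $\alpha\in\operatorname{supp}\chi$, then lie in a fixed compact subset of $V$, and $\Psi_\alpha(y(\alpha))=x(\alpha)$.

Given such an $x$ and a small $t$, let $w(\alpha)$ be the projection of $-\nabla L_\alpha(y(\alpha))$ onto $N$. By Lemma 1, the map $w/|w|$ extends from $\{\alpha\in\operatorname{supp}\chi:|w(\alpha)|\ge t^2\}$ to a continuous map $e$ from $A$ to the unit sphere of $N$. Thus $L'_\alpha(y(\alpha))e(\alpha)\le t^2$ on $\operatorname{supp}\chi$. Define

$$x^+(\alpha)=\Psi_\alpha\big(y(\alpha)+t\chi(\alpha)e(\alpha)\big)\ \text{ on }\operatorname{supp}\chi,\qquad x^+=x\ \text{ elsewhere}.$$

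Then $x^+\in C(A,M)$ and $\|x^+-x\|=O(t)$, uniformly in $x$. The differences of the $\bar g_j$, $j\in J$, are unchanged, so each of these functions changes by the same amount as $\ell_\alpha$. Taylor's formula now gives, for all $\alpha$ and $j$,

$$\bar g_j(\alpha,x^+(\alpha))\le\max\big\{-\kappa,\ \bar g_j(\alpha,x(\alpha))+t^3-\kappa t^2\chi(\alpha)^2\big\}.$$

Cover $K'$ by finitely many of the sets $\operatorname{int}\{\chi=1\}$. Let $U$ be their union and $\kappa$ the least of the corresponding constants. Applying the corresponding steps one after another, starting from $\bar x$, yields (4). □

**Theorem 1** *Assume (H1) and (H3). Let $(\bar z,\bar x)$ be a quadratically stationary point of (RP) at which (R) holds. Then there are $\lambda\ge0$ and a positive Radon measure $\mu$ on $K$, not both zero, such that*

$$\lambda f'(\bar z)+\int_K\sum_j\theta_j(\alpha)\gamma_j(\alpha)\,\mu(d\alpha)=0.\tag{5}$$

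*Proof* The left sides of (5) with $\lambda+\mu(K)=1$ form a convex, weak\* compact subset of $Y^*$. Suppose that it misses $0$. By separation there is $\zeta\in Y$ with $f'(\bar z)\zeta<0$ and $\sum\theta_j\gamma_j\zeta<0$ on $K$.

Let $K'$ be the compact set of binding indices at which $\sum\theta_j\gamma_j\zeta\ge0$. If it is empty, put $U=\emptyset$, $x_t=\bar x$ and $\kappa=1$. Otherwise $\dim A<\infty$, and we take $U$, $\kappa$, $x_t$ from Lemma 2.

For $\alpha\notin K'$, the system $\gamma_j(\alpha)\zeta+\langle v_j(\alpha),\xi\rangle<0$, $j\in J(\alpha)$, has a solution $\xi$. If it had none, the theorem of the alternative would give convex weights showing that $\alpha\in K'$. The same $\xi$ works at nearby indices. A partition of unity, followed by projection, gives a continuous field $\xi(\alpha)\in T_{\bar x(\alpha)}$ on $A$ such that

$$s_j(\alpha):=\gamma_j(\alpha)\zeta+\langle v_j(\alpha),\xi(\alpha)\rangle<0\qquad(\alpha\in A\setminus U,\ j\in J(\alpha)).$$

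By compactness there is $\delta>0$ with $\min\{\bar g_j(\alpha,\bar x(\alpha)),s_j(\alpha)\}\le-\delta$ on $A\setminus U$, for every $j$.

Fix $\varepsilon>0$ with $\varepsilon\max_j\|s_j\|<\kappa$. Let $\pi$ be the nearest point projection onto $M$. It is $C^1$ near $M$, with derivative $\Pi_u$ at $u\in M$. Put $z_t=\bar z+\varepsilon t^2\zeta$ and $y_t=\pi\circ(x_t+\varepsilon t^2\xi)$. Uniformly in $\alpha$, we have $y_t=x_t+\varepsilon t^2\xi+o(t^2)$, and hence

$$g_j(\alpha,z_t,y_t(\alpha))=\bar g_j(\alpha,x_t(\alpha))+\varepsilon t^2s_j(\alpha)+o(t^2).$$

By (4), the right side is negative for small $t$. On $U$ this follows from the choice of $\varepsilon$, and on $A\setminus U$ from the choice of $\delta$.

So $(z_t,y_t)$ is feasible and lies within $O(t)$ of $(\bar z,\bar x)$. But $f(z_t)=f(\bar z)+\varepsilon t^2f'(\bar z)\zeta+o(t^2)$, which contradicts quadratic stationarity. □

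*Remark 1* At a binding index, stationarity with respect to $x(\alpha)$ holds by the definition of $\theta$. Hence the measures $\theta_j\mu$ are Fritz John multipliers for the inequality constraints. The additional information in Theorem 1 is that they can be placed where $\operatorname{ind}(\alpha)\le\dim A$.

**Corollary 1** *Assume (H1) and (H2). If $(\tau,x)$ is a quadratically stationary point of $(\mathrm P_A)$, then for some $\alpha$ the point $x(\alpha)$ is a KKT point of (P) with value $\tau$ and Morse index at most $\dim A$.*

*Proof* Here (5) reads $\lambda=\mu(K)$, so $K\neq\emptyset$. □

## 4 Sufficient conditions

We now determine when each kind of stationarity is sufficient for global optimality in $(\mathrm P_A)$. Hypotheses (H1) and (H2) are in force throughout.

A feasible point $(\tau,x)$ is optimal exactly when $\tau=\varphi^*$. The equality constraints are indexed by $B=A\times\{1,\dots,p\}$. Their derivative is onto $C(B)$, since $c'(x(\alpha))$ has a continuous right inverse. Increasing $\tau$ decreases all the inequality constraints. Thus the constraint qualification CQ($d$) of [15] holds at every feasible point, for every $d$.

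### 4.1 First order KKT-invexity

For a feasible point $(\tau,x)$ put

$$Z=\{\alpha\in A:\varphi(x(\alpha))=\tau,\ G(x(\alpha))=0\}.$$

**Definition 3** An *escape field* at $(\tau,x)$ is a map $e\in C(A,\mathbb R^n)$ such that

$$e(\alpha)\in T_{x(\alpha)}\ \text{ and }\ \langle G(x(\alpha)),e(\alpha)\rangle\le0\quad(\alpha\in A),\qquad \langle H(x(\alpha))e(\alpha),e(\alpha)\rangle<0\quad(\alpha\in Z).$$

Part (iii) of the next proposition is a case of [15, Theorems 3 and 4]. It comes out of the same computation as the other parts.

**Proposition 2**

*(i) A feasible point is a KKT solution of $(\mathrm P_A)$ if, and only if, $Z\ne\emptyset$.*

*(ii) It is a second order KKT solution if, and only if, it has no escape field.*

*(iii) $(\mathrm P_A)$ is KKT-invex if, and only if, all its KKT solutions are optimal. The same holds at second order.*

*Proof* Let $\alpha\in Z$, and let $\hat\nu$ be the multiplier of $\varphi$ at $x(\alpha)$. Then $\lambda=1$, $\mu=\delta_\alpha$ and $\nu=\sum_i\hat\nu_i\delta_{(\alpha,i)}$ satisfy (1).

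Suppose that there is no escape field. Then $Z\neq\emptyset$, since otherwise $e=0$ would be one. A critical direction $(s,e)$ satisfies $s\le0$, and the constraint at any $\alpha\in Z$ gives $s\ge0$. So $s=0$, and $e$ satisfies the conditions of Definition 3 that concern all of $A$. Hence $\langle He,e\rangle\ge0$ at some $\alpha\in Z$. The above multipliers for this $\alpha$ satisfy (2).

Conversely, let $e$ be an escape field, so that $d=(0,e)$ is critical. Let $w(\alpha)\perp T_{x(\alpha)}$ solve $c'w+c''(e,e)=0$, and put $\xi=w-\rho G$. All derivatives here are evaluated at $x(\alpha)$. Then $\xi$ is continuous and

$$c'\xi+c''(e,e)=0,\qquad \varphi'\xi+\varphi''(e,e)=\langle He,e\rangle-\rho|G|^2 .$$

For large $\rho$, the last expression is at most some $-\delta<0$ on the compact set of active indices. With $\eta=(-\delta,\xi)$ and $\omega=1$, the last two lines of (3) hold, and the left side of the first line equals $-\delta$.

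No multipliers can satisfy (1) and (2) for a direction $d$ for which such $\eta$ and $\omega\ge0$ exist. Indeed, evaluate (1) at $\eta$ and add $\omega$ times the inequality in (2). The result is nonnegative, whereas integrating (3) shows that it is negative. If $Z=\emptyset$, we may take $e=0$ and $\omega=0$, and only (1) is used. This proves (i) and (ii). It also shows that each invexity property makes the corresponding solutions optimal.

For the remaining implication, let $(\tau,x)$ and $(\tau',y)$ be feasible. If $\tau'\ge\tau$, take $\eta=d=0$ and $\omega=0$. If $\tau'<\tau$, then $(\tau,x)$ is not optimal, so by hypothesis the preceding construction applies. Multiplying $(\eta,\omega)$ by $(\tau-\tau')/\delta$ gives (3). □

The same computation at a single point recovers the finite-dimensional facts: (P) is KKT-invex if, and only if, $\iota=\infty$, and it is second order KKT-invex if, and only if, $\iota\ge1$.

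**Theorem 2** *$(\mathrm P_A)$ is KKT-invex if, and only if, $\iota=\infty$.*

*Proof* At a nonoptimal KKT solution, $x(Z)$ is a nonempty subset of $\Sigma$. Conversely, any $u\in\Sigma$ gives the nonoptimal KKT solution $(\varphi(u),x)$ with $x\equiv u$. □

### 4.2 Local minimizers

We introduce a local model that will also be used in Sect. 4.3. Fix $\bar u\in\Sigma$, and put $\bar\tau=\varphi(\bar u)$ and $\bar H=H(\bar u)$. Let $N\subset T_{\bar u}$ be the negative spectral subspace of $\bar H$, with orthogonal projection $P_N$. Taylor's formula for the Lagrangian gives

$$\varphi(u)=\bar\tau+\tfrac12\langle\bar H(u-\bar u),u-\bar u\rangle+o(|u-\bar u|^2),\qquad u\in M.\tag{6}$$

Write $M$ locally as a graph over $T_{\bar u}$, and restrict this parametrization to $N$. We obtain a $C^2$ map $\psi:V\to M$, on an open ball $V$ about $0$ in $N$, such that

$$\psi(a)=\bar u+a+O(|a|^2),\qquad P_N(\psi(a)-\bar u)=a,\qquad \varphi(\psi(a))<\bar\tau\ \text{ for } a\ne0.$$

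For each $v\in C(A,V)$, the point $(\bar\tau,\psi\circ v)$ is feasible and not optimal, and its set $Z$ is $\{v=0\}$.

**Theorem 3** *Every quadratically stationary point of $(\mathrm P_A)$ is optimal if, and only if, $\iota\ge\dim A+1$. If the points of $\Sigma$ are nondegenerate, this inequality is also necessary and sufficient for every local minimizer to be optimal.*

*Proof* Sufficiency follows from Corollary 1.

Suppose that the inequality fails, and choose $\bar u\in\Sigma$ of Morse index $\iota\le\dim A$. Take $v\in C(A,V)$ with a stable zero, and put $x=\psi\circ v$. Let $(\tau',y)$ be feasible, with $t=\|y-x\|$ small.

The map $P_N(y-\bar u)$ is within $t$ of $v$, so it vanishes at some $\alpha$. At this index $|v(\alpha)|\le t$. Hence $u=y(\alpha)$ satisfies $|u-\bar u|=O(t)$ and $u-\bar u\perp N$. By (6),

$$\tau'\ge\varphi(u)\ge\bar\tau-o(t^2).$$

Thus $(\bar\tau,x)$ is quadratically stationary.

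If $\bar u$ is nondegenerate, $\bar H$ is positive definite on $T_{\bar u}\cap N^\perp$. Since $u-\bar u=\Pi_{\bar u}(u-\bar u)+O(|u-\bar u|^2)$, formula (6) then gives $\varphi(u)\ge\bar\tau$. So $(\bar\tau,x)$ is a local minimizer. □

The next example applies Theorem 1 to data that depend on the index. When $A$ is a point, its conclusion is a familiar property of low-rank factorization; see Chi et al. [2].

*Example 2* Let $S(\alpha)$ be a continuous family of positive semidefinite $n\times n$ matrices of rank at most $r$, where $r\ge1$. Consider

$$\text{minimize }\tau\quad\text{subject to }\|U(\alpha)U(\alpha)^T-S(\alpha)\|_F^2\le\tau,\quad\alpha\in A,$$

with $U\in C(A,\mathbb R^{n\times k})$. We claim that if $k\ge r+\dim A$, then every local minimizer satisfies $UU^T=S$.

Theorem 1 gives an active index at which $U=U(\alpha)$ is a critical point of Morse index at most $\dim A$. There $R=S-UU^T$ satisfies $RU=0$. Hence $R$ is positive semidefinite and $\operatorname{rank}U+\operatorname{rank}R\le r$. Suppose that $R$ has a unit eigenvector $a$ with eigenvalue $\rho>0$. For $b\in\ker U$, the squared error at $U+tab^T$ equals

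$$\|R\|_F^2-2\rho t^2|b|^2+t^4|b|^4 .$$

The Morse index is then at least $\dim\ker U\ge k-r+1>\dim A$, a contradiction. Therefore $R=0$ and $\tau=0$.

The bound is sharp for every $A$ of finite dimension. Let $r\le k<r+\dim A$, $n=r$ and $S\equiv I$, so that the optimal value is $0$. Take $v\in C(A,\mathbb R^{k-r+1})$ with a stable zero and $\|v\|\le1$, and put

$$U=\begin{pmatrix}I_{r-1}&0\\0&v^T\end{pmatrix}.$$

Its largest squared error is $1$. For any map near $U$, the Schur complement of the upper left block is near $v^T$, so it vanishes at some index. There the rank is less than $r$ and the squared error is at least $1$. Thus $(1,U)$ is a nonoptimal local minimizer.

### 4.3 Second order KKT-invexity

We first connect escape fields with the inequality in Definition 2. The notation is that of Sect. 4.2.

**Lemma 3** *Let $v\in C(A,V)$. If $(\bar\tau,\psi\circ v)$ has an escape field, then there is $d\in C(A,N)$ without zeros such that $\langle v,d\rangle\ge0$.*

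*Proof* The map $G\circ\psi$ is $C^1$, vanishes at $0$, and has derivative $\bar H|_N$ there. So $G(\psi(a))=\Gamma(a)a$, where

$$\Gamma(a)=\int_0^1(G\circ\psi)'(sa)\,ds$$

is continuous and $\Gamma(0)=\bar H|_N$. Given an escape field $e$, put $d=v-\Gamma(v)^Te$. Then

$$\langle v,d\rangle=|v|^2-\langle G(\psi(v)),e\rangle\ge|v|^2 .$$

Thus $d\neq0$ where $v\neq0$. Where $v=0$, we have $\langle\bar He,e\rangle<0$, so $P_Ne\neq0$ and $d=-\bar HP_Ne\ne0$. □

We can now state the main result.

**Theorem 4**

*(i) If $(\mathrm P_A)$ is second order KKT-invex, then $\iota\ge\sigma(A)$.*

*(ii) Suppose that $\Sigma$ is totally disconnected, for instance that its points are isolated, or that $A$ is an F-space. If $\iota\ge\sigma(A)$, then $(\mathrm P_A)$ is second order KKT-invex.*

*Proof* (i) We may assume $\iota<\infty$. Choose $\bar u\in\Sigma$ of Morse index $\iota$. By Proposition 2, every point $(\bar\tau,\psi\circ v)$ has an escape field. Lemma 3 shows that $N\ne\{0\}$. After scaling $v$, it also shows that $(S_\iota)$ holds.

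(ii) Put $k=\sigma(A)$. If $k=\infty$, Theorem 2 applies. Otherwise let $(\tau,x)$ be feasible and not optimal, so that $x(Z)$ is a compact subset of $\Sigma$. Let $E(u)\subset T_u$ be the negative spectral subspace of $H(u)$. By Proposition 2, it suffices to find a continuous $e$ with

$$e(\alpha)\in E(x(\alpha))\ \text{ and }\ \langle G(x(\alpha)),e(\alpha)\rangle\le0\quad(\alpha\in A),\tag{7}$$

and with no zeros on $Z$.

Near each $u_0\in\Sigma$ there is a continuous $n\times k$ matrix $Q(u)$ with orthonormal columns in $E(u)$. To obtain it, apply the negative part of $H(u)$, which is continuous in $u$, to $k$ independent vectors of $E(u_0)$, and orthonormalize.

Cover $x(Z)$ by compact subsets $C_1,\dots,C_l$, each contained in an open set $O_i\subset M$ that carries such a matrix $Q_i$. Choose continuous $\chi_i:M\to[0,1]$ with compact support in $O_i$ and equal to $1$ on $C_i$. Define

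$$W_i=(\chi_iQ_i)\circ x,\qquad v_i=-W_i^T(G\circ x),\qquad Z_i=Z\cap x^{-1}(C_i),$$

where $\chi_iQ_i$ is extended by zero. Then $\|W_i\|\le1$ everywhere, and $W_i^TW_i=I$ on $Z_i$.

Suppose first that $\Sigma$ is totally disconnected. The compact set $x(Z)$ then has dimension zero, so the $C_i$ and the $O_i$ can be taken pairwise disjoint. By $(S_k)$ there are maps $d_i$ without zeros such that $\langle v_i,d_i\rangle\ge0$. The field $e=\sum W_id_i$ satisfies (7). On $Z_i$ it equals $W_id_i\neq0$.

Suppose next that $A$ is an F-space. By Proposition 1, $\dim A<k$ and $v_i=|v_i|s_i$ with $s_i\in C(A,\mathbb S^{k-1})$. Starting from $e_0=0$, we construct fields $e_i$ that satisfy (7) and have no zeros on $Z_1\cup\dots\cup Z_i$.

Given $e_{i-1}$, take $\varepsilon>0$ with $2\varepsilon<|e_{i-1}|$ on $Z_1\cup\dots\cup Z_{i-1}$. By Lemma 1 there is $w\in C(A,\mathbb R^k)$ with $\|w\|<\varepsilon$ such that $W_i^Te_{i-1}+\varepsilon s_i+w$ has no zeros. Put

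$$e_i=e_{i-1}+W_i(\varepsilon s_i+w).$$

Property (7) is preserved, because

$$\langle G\circ x,\,W_i(\varepsilon s_i+w)\rangle=-|v_i|\big(\varepsilon+\langle s_i,w\rangle\big)\le0 .$$

The correction has norm less than $2\varepsilon$, so no zero appears on the earlier sets. On $Z_i$ we have $W_i^Te_i\neq0$. Hence $e=e_l$ is the required field. □

**Corollary 2** *Let $A$ be infinite and metrizable, or more generally let it contain a convergent sequence of distinct points. Then $(\mathrm P_A)$ is second order KKT-invex if, and only if, it is KKT-invex.*

*Proof* Combine Theorem 4(i), Proposition 1(iv) and Theorem 2. □

**Corollary 3** *Second order KKT-invexity passes from every problem (P) satisfying (H1) and (H2) to $(\mathrm P_A)$ if, and only if, $A$ is a totally disconnected F-space.*

*Proof* Such spaces have $\sigma(A)=1$, so Theorem 4(ii) applies. Conversely, a coordinate function on the unit circle has $\iota=1$. For this problem Theorem 4(i) forces $\sigma(A)=1$. □

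*Remark 2* We do not know whether Theorem 4(ii) holds without either of its two alternative assumptions. A counterexample would need a space $A$ with $\sigma(A)<\infty$ that is not an F-space.

The next result shows that testing more general feasible arcs does not prevent the collapse in Corollary 2.

**Theorem 5** *Let $A$ contain a convergent sequence of distinct points, and let $\bar u\in\Sigma$. There is a second order KKT solution $(\bar\tau,x)$ of $(\mathrm P_A)$, with $\bar\tau=\varphi(\bar u)$, that has the following property. If $e\in C(A,\mathbb R^n)$, $t_l\downarrow0$, and $(\tau_l,x_l)$ are feasible points with $\|x_l-x-t_le\|=o(t_l)$, then*

$$\liminf_{l\to\infty}\frac{\tau_l-\bar\tau}{t_l^2}\ge0.$$

*Proof* Take $\alpha_j\to\alpha_\infty$ and $b_j$ as in the proof of Proposition 1(iv). If $N=\{0\}$, put $v=0$. Otherwise, for each large $i$, choose a finite $4^{-i}$-net of nonzero points in the ball of radius $2^{-i}$ of $N$. List all these points as $a_1,a_2,\dots$. Then $a_j\to0$, and $\operatorname{dist}(a,\{a_j\})=O(|a|^2)$ as $a\to0$. The map $v=\sum b_ja_j$ belongs to $C(A,V)$, with $v(\alpha_j)=a_j$ and $v(\alpha_\infty)=0$. In both cases put $x=\psi\circ v$.

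Every unit vector of $N$ is a limit of a subsequence of $a_j/|a_j|$. So a continuous $d:A\to N$ with $\langle v,d\rangle\ge0$ must vanish at $\alpha_\infty$. By Lemma 3 and Proposition 2, $(\bar\tau,x)$ is a second order KKT solution.

Now let $a=P_Ne(\alpha_\infty)$. There are indices $\alpha'_l\to\alpha_\infty$ with $v(\alpha'_l)=-t_la+o(t_l)$. If $a=0$, take $\alpha'_l=\alpha_\infty$. If $a\ne0$, take a suitable $\alpha_j$ from the nets. It follows that

$$x_l(\alpha_l')=\bar u+t_l\big(e(\alpha_\infty)-a\big)+o(t_l).$$

Since $e(\alpha_\infty)-a\perp N$, formula (6) gives $\tau_l\ge\varphi(x_l(\alpha'_l))\ge\bar\tau-o(t_l^2)$. □

The envelope conditions of [3, 11] are obtained by testing along arcs of this kind, so they cannot discard these points. Corollary 1 discards them whenever $\iota>\dim A$. In that case quadratic descent is possible, but only along normalized displacements that have no convergent subsequence in $C(A,\mathbb R^n)$.

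*Example 3* Let (P) minimize the last coordinate on the unit sphere $\mathbb S^k$, $k\ge1$. Then $\Sigma$ consists of the north pole, which is nondegenerate, and $\iota=k$. Problem (P) is second order KKT-invex, and $(\mathrm P_A)$ is never KKT-invex. Theorems 3 and 4 give the following table.

| Index set $A$ | All local minimizers are global | Second order KKT-invex |
|---|---|---|
| $\beta\mathbb N$ | always | always |
| $A_r$ of Example 1 | always | if and only if $k\ge r$ |
| $\mathbb N\cup\{\infty\}$ | always | never |
| $[0,1]^m$, $m\ge1$ | if and only if $k>m$ | never |

For an explicit case, take $k=2$, $A=[0,1]$ and

$$v(\alpha)=\tfrac\alpha2\Big(\cos\tfrac1\alpha,\ \sin\tfrac1\alpha\Big),\quad v(0)=0,\qquad x=\Big(v,\sqrt{1-|v|^2}\Big).$$

The point $(1,x)$ has the single active index $\alpha=0$. Since $v$ approaches $0$ from every direction, Lemma 3 shows that $(1,x)$ is a second order KKT solution. It is not a local minimizer, by Corollary 1, because the north pole has Morse index $2>\dim A$.
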